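# Quasi-likelihood with moment-independent censoring

Claude

*Autonomous unpublished manuscript*

**Abstract:** Quasi-likelihood specifies two conditional moments of the response. Its extension to right censored data, however, assumes full conditional independence of response and censoring. We ask what remains identified when only $p$ moments of the response are free of the censoring time. The observed data are assumed to have continuous positive sub-densities on a window $[0,\tau]$ and positive mass beyond it. The target is the mean of a function of the response that is smooth on the window and zero beyond it. As $p\to\infty$, the smallest half-width of the identified set, over all choices of $p$ bounded moment functions, is asymptotic to $(\int\sqrt w)^2/(2p)$, with $w$ explicit. For truncated power moments the half-width is asymptotic to $(\pi/p)\int\sqrt{t(\tau-t)}\,w(t)\,dt$, which is at least twice as large. A known smooth variance function that is compatible with independent censoring changes at most the constants, which we also determine. The same half-widths are exact minimax risks in a conditionally independent regression model with constant moments and no other smoothness in the covariate.

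**Keywords and phrases:** Dependent censoring, moment problem, partial identification, quasi-likelihood, synthetic data, variance function.

## 1. Introduction

Quasi-likelihood [16] estimates a regression function from a specification of the conditional mean and variance alone. Local polynomial versions were studied in [2] and parametrically guided versions in [3]. Talamakrouni, El Ghouch and Van Keilegom [13] extended both to a response $Y$ censored by a variable $C$, using the synthetic data of [8] and Beran's estimator [1].

The model of [13] restricts two moments of a transformed response $\phi(Y)$, but requires $Y$ and $C$ to be fully independent given the covariate $X$. An assumption in the spirit of quasi-likelihood would only be
$$E\{\phi(Y)\mid X,C\}=m(X),\qquad \mathrm{Var}\{\phi(Y)\mid X,C\}=V(m(X)).\tag{1.1}$$
Does (1.1) identify $m$? If not, how much is gained by restricting further moments, and which moments are best?

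Without restrictions on the dependence, the law of $Y$ is not identified [14], and the sharp bounds are those of Peterson [10]. Identification is restored by the constant-sum condition [18] or by a known copula [20]. Intermediate bounds follow from restrictions on a hazard ratio [12] or from a regression structure [7, 17]. The work closest to our question is that of Masten and Poirier [9]. In treatment effect models, they show that mean and quantile independence allow only constant or non-monotone selection, and they derive identified sets under quantile independence. We know of no earlier result on the identifying power of $p$ such restrictions under censoring, or on their optimal choice.

We work with observed laws that have continuous positive sub-densities on $[0,\tau]$ and positive mass beyond $\tau$, and with a nonzero $\phi$ that is smooth on $[0,\tau]$ and vanishes beyond it. In this setting no finite list of bounded moment functions identifies $m$. The best possible width has order $1/p$, and we find its exact asymptotic constant. Step functions with suitable knots, together with $o(p)$ further functions, attain it. Truncated power moments lose a factor of at least two. For both families, the quantity estimated in [13] is the centre of the identified set to first order.

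Several ingredients are classical. The step-function bound rests on placing the losses in a life table at either end of an interval [5]. The control of a distribution function by power moments goes back to Chebyshev, Markov and Stieltjes [6]. For it we use an inequality of Vaaler [15] and the sawtooth that is extremal in the one-sided Bohr inequality [4]. We also use the fact that extreme points of moment sets have few atoms [19], and a randomization in the style of Robins and Ritov [11]. The main new step turns these extreme points into joint laws of $(Y,C)$ that reproduce the observed law exactly and attain the optimal constant, whatever the moment functions are.

Section 2 sets up the model, Section 3 states the results and Section 4 gives two examples. Section 5 concludes. All proofs are in the Appendix.

## 2. Model and methodology

Except in Section 3.4, we condition on a fixed value of $X$ and suppress it. As in [13], $\phi$ vanishes beyond a point $\tau$. We merge all larger times into one point $\infty$, so that $Y$ and $C$ take values in $\mathbb T=[0,\tau]\cup\{\infty\}$. Integrals without limits are over $[0,\tau]$.

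### 2.1. Synthetic data and their target

Let $T=\min(Y,C)$ and $\delta=1(Y\le C)$, where $\delta$ is ignored if $T=\infty$. Let $H$ be the law of $(T,\delta)$, and write
$$H_j(dt)=P(T\in dt,\delta=j)=h_j(t)\,dt,\qquad \bar H(t)=P(T>t),\qquad \lambda_j=h_j/\bar H$$
for $t\le\tau$ and $j=0,1$. Define
$$S_0(t)=\exp\Big(-\int_0^t\lambda_1\Big),\quad \bar G_0(t)=\exp\Big(-\int_0^t\lambda_0\Big),\quad f_0=\lambda_1S_0,\quad g_0=\lambda_0\bar G_0 .$$
Let $F_0$ and $G_0$ be the laws on $\mathbb T$ with survival functions $S_0$ and $\bar G_0$. The product $F_0\otimes G_0$ generates $H$. Whatever the true dependence, the synthetic response $\delta\phi(T)/\bar G_0(T)$ has mean
$$m_0=\int\phi f_0 .$$
Up to the link function, $m_0$ is therefore the target of the estimators in [13].

### 2.2. Moment-independent censoring

Let $\mathfrak S_p$ be the collection of linear spaces of bounded Borel functions on $\mathbb T$ that contain the constants and have dimension at most $p+1$. Fix $\alpha\in[0,\bar G_0(\tau))$. For $\Psi\in\mathfrak S_p$, let $\mathcal P(\Psi)$ be the set of laws $P$ of $(Y,C)$ that generate $H$ and satisfy, almost surely,
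$$E\{\psi(Y)\mid C\}=E\psi(Y)\quad(\psi\in\Psi),\qquad P(C=\infty\mid Y)\ge\alpha .\tag{2.1}$$
The second condition is an optional positivity requirement, and it is void when $\alpha=0$. The endpoints of the identified set are $m_0-b^-(\Psi)$ and $m_0+b^+(\Psi)$, where
$$b^\pm(\Psi)=\sup_{P\in\mathcal P(\Psi)}\pm\{E_P\phi(Y)-m_0\}.$$
We write $b_V^\pm(\Psi)$ when $P$ must also satisfy
$$\mathrm{Var}_P\,\phi(Y)=V(E_P\phi(Y)).\tag{2.2}$$
Model (1.1) corresponds to (2.2) with $\Psi=\mathrm{span}\{1,\phi,\phi^2\}$.

## 3. Theoretical properties

Let $\mathcal X$ be the space of functions on $\mathbb T$ that are continuously differentiable on $[0,\tau]$ and vanish at $\infty$.

**Assumption 3.1.**

*A1. The functions $h_0$ and $h_1$ are continuous and positive on $[0,\tau]$, and $\bar H(\tau)>0$.*

*A2. The function $\phi$ is a nonzero element of $\mathcal X$.*

Condition A1 concerns the observed law only, so members of $\mathcal P(\Psi)$ need not have densities. Condition A2 covers the truncated mean, $\phi(y)=y1(y\le\tau)$, and the binary response $1(y\le\tau)$.

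For $\chi\in\mathcal X$, put
$$R_\chi(t)=\int_t^\tau\chi f_0-\chi(t)S_0(t),\qquad w_\chi=\lambda_0\lambda_1|R_\chi|,$$
$$\Gamma_*(\chi)=\frac12\Big(\int\sqrt{w_\chi}\Big)^2,\qquad \Gamma_{\rm pol}(\chi)=\pi\int\sqrt{t(\tau-t)}\,w_\chi(t)\,dt .$$
Since $R_\chi'=-\chi'S_0$ and $R_\chi(\tau)=-\chi(\tau)S_0(\tau)$, both constants are positive unless $\chi=0$.

### 3.1. Arbitrary moment functions

Let $\omega$ be a continuous positive probability density on $[0,\tau]$. For large $p$, set $N=\lceil\sqrt p\,\rceil$ and $k=p-N-2$, and define knots by $\int_0^{t_j}\omega=j/k$ for $0\le j\le k$. Let $\Psi_p^\omega\in\mathfrak S_p$ be spanned by
$$1,\quad\phi,\quad\phi^2,\qquad 1(y>t_j)\ \ (1\le j\le k),\qquad \min(y,i\tau/N)\ \ (1\le i\le N).$$

**Theorem 3.1.** *Under Assumption 3.1, for each sign,*
$$\lim_{p\to\infty}\ p\inf_{\Psi\in\mathfrak S_p}b^\pm(\Psi)=\Gamma_*(\phi).$$
*Moreover, $p\,b^\pm(\Psi_p^{\omega_p})\to\Gamma_*(\phi)$ for both signs, where $\omega_p\propto(w_\phi+s_p)^{1/2}$ and $s_p\downarrow0$ is a suitable sequence.*

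**Remark 3.1.** The collections $\mathfrak S_p$ increase with $p$. Hence there is a $c>0$ such that $b^\pm(\Psi)\ge c/p$ for every $p\ge1$ and every $\Psi\in\mathfrak S_p$.

The idea behind the lower bound is that $F_0$ is a mixture of laws that share its $\Psi$-moments and are concentrated near roughly $p$ points. In each such subpopulation, censoring may occur just before or just after these points. The two orders lead to different means, but both can be made consistent with $H$.

### 3.2. Power moments

Let $\Psi_p^{\rm pol}\in\mathfrak S_p$ be spanned by $1$ and the functions $y^j1(y\le\tau)$, $0\le j<p$. For the truncated mean it contains $\phi$ and $\phi^2$ once $p\ge3$.

**Theorem 3.2.** *Under Assumption 3.1, $p\,b^\pm(\Psi_p^{\rm pol})\to\Gamma_{\rm pol}(\phi)$ for both signs.*

Since $\int\{t(\tau-t)\}^{-1/2}dt=\pi$, the Cauchy–Schwarz inequality gives $\Gamma_{\rm pol}\ge2\Gamma_*$. Power moments are thus never asymptotically optimal.

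### 3.3. A known variance function

**Assumption 3.2.** *The function $V$ is continuously differentiable near $m_0$, the law $F_0$ satisfies (2.2), and $\phi$ is not constant on $[0,\tau]$.*

The second condition says that $H$ is compatible with the model of [13]. The third excludes only binary responses, whose variance is determined by their mean. Put
$$\xi=\phi^2-\{2m_0+V'(m_0)\}\phi .$$

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2, for each sign,*
$$p\inf_{\Psi\in\mathfrak S_p}b_V^\pm(\Psi)\to\min_{\beta\in\mathbb R}\Gamma_*(\phi-\beta\xi),\qquad p\,b_V^\pm(\Psi_p^{\rm pol})\to\min_{\beta\in\mathbb R}\Gamma_{\rm pol}(\phi-\beta\xi).$$
*Both limits are positive. The first is attained for both signs as in Theorem 3.1, with the knots computed from a minimizing $\phi-\beta\xi$.*

By the monotonicity used in Remark 3.1, model (1.1) fails to identify $m$ at every observed law that satisfies these assumptions. It admits values on both sides of $m_0$.

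### 3.4. Independent censoring without smoothness in the covariate

The same bounds arise when conditional independence holds but the conditional laws vary roughly with $x$. In [13] such variation is excluded by requiring four derivatives in $x$. Let $\mathcal Q(\Psi)$ be the set of laws of $(X,Y,C)$ such that:

- $X$ is uniform on $[0,1]$, and $(T,\delta)$ has marginal law $H$;
- $Y$ and $C$ are independent given $X$, and $P(C=\infty\mid X)\ge\alpha$;
- $E\{\psi(Y)\mid X\}$ is almost surely constant for every $\psi\in\Psi$.

If $\phi\in\Psi$, the regression function is a constant $m$, so a constant guide is correctly specified.

**Proposition 3.1.** *Let Assumption 3.1 hold and let $\phi\in\Psi\in\mathfrak S_p$. For every $n$, with the infimum taken over estimators based on $n$ independent copies of $(X,T,\delta)$,*
$$\inf_{\hat m}\sup_{\mathcal Q(\Psi)}E|\hat m-m|=\tfrac12\{b^+(\Psi)+b^-(\Psi)\}.$$
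*If also $\phi^2\in\Psi$, Assumption 3.2 holds and (2.2) is imposed, the same is true with $b_V^\pm$.*

## 4. Examples

### 4.1. Binomial model

For a binary response, (1.1) reduces to one moment restriction, and the identified set has a closed form.

**Proposition 4.1.** *Assume A1, and let $\phi(y)=1(y\le\tau)$, $\Psi=\mathrm{span}\{1,\phi\}$ and $\alpha=0$. Then*
$$\{E_P\phi(Y):P\in\mathcal P(\Psi)\}=\Big[\max_{0\le t\le\tau}\frac{H_1(t,\tau]}{\bar H(t)},\ \frac{H_1[0,\tau]}{H_1[0,\tau]+\bar H(\tau)}\Big].$$

Here $R_\phi=-S_0(\tau)$, so the optimal constant for many restrictions is $\Gamma_*(\phi)=\frac12S_0(\tau)(\int\sqrt{\lambda_0\lambda_1})^2$.

### 4.2. Exponential model

Take constant hazards $\lambda_1=\Lambda$ and $\lambda_0=\Lambda/2$, as in the second simulation design of [13] at a fixed covariate value.

For the binary response,
$$\Gamma_*=\tfrac14(\Lambda\tau)^2e^{-\Lambda\tau},\qquad \Gamma_{\rm pol}=\tfrac{\pi^2}4\,\Gamma_* .$$
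When $\Lambda\tau=1$, we have $m_0\approx0.632$. Peterson's interval is approximately $[0.518,0.777]$, and Proposition 4.1 narrows it to $[0.518,0.699]$. With $p$ restrictions, the half-width is asymptotically $0.092/p$ at best, and $0.227/p$ for power moments.

For the truncated mean, $R_\phi(t)=(e^{-\Lambda t}-e^{-\Lambda\tau})/\Lambda-\tau e^{-\Lambda\tau}$. As $\tau\to\infty$, we get $\Gamma_*\to1/\Lambda$ and $\Gamma_{\rm pol}\sim\frac14\pi^{3/2}\sqrt{\tau/\Lambda}$. The factor lost by using power moments can therefore be arbitrarily large.

## 5. Conclusions

Under Assumption 3.1, independent censoring cannot be replaced by finitely many bounded moment restrictions without losing point identification. The least possible loss is $\Gamma_*(\phi)/p$ to first order, and $\Gamma_*(\phi)$ can be computed from the observed law. Under Assumption 3.2, a variance function affects at most the constant.

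The sharp constants are asymptotic in $p$. For the two-moment model (1.1) we have exact endpoints only in the binary case, and otherwise only the failure of identification. Observed laws with atoms, and inference on the endpoints, are not treated here.

## Appendix: Proofs

For a law $P$ of $(Y,C)$, let $G$ be the law of $C$, and put
$$\bar G(t)=P(C>t),\quad S(t)=P(Y>t),\quad S_c(t)=P(Y>t\mid C=c).$$
For $\chi\in\mathcal X$, let $B_P(\chi)=E_P\chi(Y)-\int\chi f_0$. Then
$$B_P(\chi)=\int\chi'(S-S_0)-\chi(\tau)(S-S_0)(\tau).\tag{A.1}$$
If $r$ is absolutely continuous and $r(0)=1$, integration by parts gives
$$\int\chi'(rS_0-S_0)-\chi(\tau)(rS_0-S_0)(\tau)=\int R_\chi r'.\tag{A.2}$$
If $P$ generates $H$, then $P(C=\infty)\ge\bar H(\tau)$, and hence
$$P(Y\in A\mid C=\infty)\le H_1(A)/\bar H(\tau),\qquad A\subset[0,\tau].\tag{A.3}$$

Lemmas A.1 and A.2 give the upper bounds, and Lemmas A.3 and A.4 give the lower bounds. Assumption 3.1 is in force throughout.

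**Lemma A.1.** *Let $P=P_p$ be a sequence of laws generating $H$. Suppose there are Borel functions $\tilde S=\tilde S_p$ such that, uniformly over $t\le\tau$ and $G$-almost all $c$,*
$$S_c(\tau)=S(\tau),\qquad S_c(t)-\tilde S(t)=O(1/p),\qquad \int_0^t(S_c-\tilde S)=o(1/p).\tag{A.4}$$
*Put $S^*=\bar H/\bar G$ and $D(c)=S_c(c)-S^*(c)$. Then $S^*$ is absolutely continuous, $S^*(0)=1$, and $-(S^*)'=f_0+O(1/p)$ almost everywhere. For $\chi\in\mathcal X$,*
$$B_P(\chi)=-\int\frac{\lambda_0R_\chi}{S_0}\,D+o(1/p).\tag{A.5}$$
*The expansion also holds with $S_c(c)-\tilde S(c)$ in place of $D(c)$.*

*Proof.* On $[0,\tau]$ we have $H_0(dc)=S_c(c)G(dc)$ and $S_c(c)\ge S(\tau)\ge\bar H(\tau)$. Thus $G$ is equivalent to Lebesgue measure there, with density $h_0(c)/S_c(c)$. In particular $S^*$ is absolutely continuous and $S^*(0)=1$.

The number $S^*(t)$ is the $G$-average of $S_c(t)$ over $c>t$. Hence $S^*-\tilde S$ and $D$ are $O(1/p)$. Almost everywhere,
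$$-(\log S^*)'(c)=\lambda_0(c)+\lambda_1(c)-\frac{h_0(c)}{S_c(c)\bar G(c)}=\lambda_1(c)+\frac{\lambda_0(c)D(c)}{S_c(c)}.$$
So $r=S^*/S_0$ satisfies
$$r=1+O(1/p),\qquad r'=-\lambda_0D/S_0+O(p^{-2}).$$
This proves the claim about $(S^*)'$ and shows that $\bar G=\bar G_0+O(1/p)$.

Let $\zeta$ be continuous. Approximating it uniformly by step functions in (A.4) gives $\int_0^t\zeta(S_c-\tilde S)=o(1/p)$, uniformly in $t$ and $c$. Consequently $\int\zeta(S-\tilde S)=o(1/p)$, and
$$\int\zeta(S^*-\tilde S)=\int_{\mathbb T}G(dc)\int_0^{c\wedge\tau}\frac{\zeta}{\bar G_0}(S_c-\tilde S)+O(p^{-2})=o(1/p).\tag{A.6}$$
Since $S(\tau)=S^*(\tau)$, replacing $S$ by $S^*$ in (A.1) costs $o(1/p)$. Now (A.2) gives (A.5), and (A.6) gives the last assertion. □

**Lemma A.2.** *For every $\chi\in\mathcal X$ and every fixed continuous positive density $\omega$,*
$$\limsup_p\ p\sup_{\mathcal P(\Psi_p^\omega)}|B_P(\chi)|\le\frac12\int\frac{w_\chi}\omega,\qquad \limsup_p\ p\sup_{\mathcal P(\Psi_p^{\rm pol})}|B_P(\chi)|\le\Gamma_{\rm pol}(\chi).$$

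*Proof.* In each case take an arbitrary sequence of admissible laws.

*Step functions.* All conditional laws of $Y$ give the same mass to each knot interval, and this mass is $O(1/p)$ by (A.3). Hence $S_c-S=O(1/p)$. The primitive $\int_0^t(S_c-S)$ vanishes at $t=i\tau/N$, so it is $O(1/(Np))$. As $t_k=\tau$, condition (A.4) holds with $\tilde S=S$.

For $c\in(t_{j-1},t_j)$, monotonicity gives $S^*(t_j)\le S_c(c)\le S^*(t_{j-1})$. By Lemma A.1, uniformly in $j$ and $c$,
$$-f_0(t_j)(t_j-c)-o(1/p)\le D(c)\le f_0(t_j)(c-t_{j-1})+o(1/p).$$
Freezing the continuous weight in (A.5) on each interval, we obtain
$$|B_P(\chi)|\le\frac12\sum_jw_\chi(t_j)(t_j-t_{j-1})^2+o(1/p)=\frac1{2p}\int\frac{w_\chi}\omega+o(1/p).$$

*Polynomials.* Let $\sigma$ be the $2\pi$-periodic function equal to $1/2-x/(2\pi)$ on $(0,2\pi]$. Let $K_p(x)=\sum_{|j|<p}(1-|j|/p)e^{ijx}$ be the Fejér kernel. By Vaaler [15, Theorem 18], there is an odd trigonometric polynomial $\sigma_p$ of degree less than $p$ such that
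$$|e_p|\le K_p/(2p),\qquad e_p=\sigma-\sigma_p .$$

Use the coordinates $y=y(\vartheta)=\tau(1-\cos\vartheta)/2$ and $t=y(s)$, with $\vartheta,s\in[0,\pi]$. For $0<s<\pi$,
$$1(y\le t)=s/\pi+\sigma(\vartheta+s)-\sigma(\vartheta-s).$$
Define
$$v_t(y)=\frac s\pi+\sigma_p(\vartheta+s)-\sigma_p(\vartheta-s),\qquad k_t(y)=\frac{K_p(\vartheta+s)+K_p(\vartheta-s)}{2p},$$
and set both functions to zero at $y=\infty$. They are even trigonometric polynomials in $\vartheta$ of degree less than $p$, so they belong to $\Psi_p^{\rm pol}$. We have $|1(y\le t)-v_t(y)|\le k_t(y)$, the cases $t=0$ and $t=\tau$ being immediate. With $\tilde S(t)=1-Ev_t(Y)$, condition (2.1) gives
$$|S_c(t)-\tilde S(t)|\le\kappa(t):=Ek_t(Y).$$

For continuous $\zeta$, Fejér's theorem shows that, uniformly in $y\in[0,\tau]$,
$$p\int\zeta(t)k_t(y)\,dt=\frac12\int_{-\pi}^{\pi}\zeta(y(s))|y'(s)|K_p(\vartheta-s)\,ds\to\pi\zeta(y)\sqrt{y(\tau-y)}.\tag{A.7}$$
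Now $\kappa(t)=E\{k_t(Y)\mid C=\infty\}$ and $k_t(y)=k_y(t)$. Thus (A.3) and (A.7) give $\sup\kappa=O(1/p)$. The first two conditions of (A.4) follow.

For the third, fix $j\ge1$. As $e_p$ is odd almost everywhere,
$$\int_0^\pi\{e_p(\vartheta+s)-e_p(\vartheta-s)\}\sin js\,ds=\cos j\vartheta\int_{-\pi}^\pi e_p(x)\sin jx\,dx .$$
The right side is bounded by $(2p)^{-1}\int_{-\pi}^\pi K_p(x)|\sin jx|\,dx=o(1/p)$. The measures $\sin js\,ds$ span the measures $\zeta(t)\,dt$ with $\zeta$ polynomial. Hence $\int\zeta(S_c-\tilde S)=o(1/p)$ for each polynomial $\zeta$, uniformly in $c$. Polynomials are dense in $L^1[0,\tau]$, the indicators of the intervals $[0,t]$ form a compact subset of that space, and $p(S_c-\tilde S)$ is bounded. This proves the third condition.

Lemma A.1 now gives $|B_P(\chi)|\le\int\zeta\kappa+o(1/p)$ with $\zeta=\lambda_0|R_\chi|/S_0$. Moreover $S=S^*+O(1/p)\to S_0$ uniformly. By (A.7),
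$$p\int\zeta\kappa\to\pi\int\zeta(y)\sqrt{y(\tau-y)}\,f_0(y)\,dy=\Gamma_{\rm pol}(\chi).\qquad\square$$

We turn to the lower bounds. Fix $\rho\in(0,1)$ and put $\varepsilon=p^{-3/5}$, so that $\varepsilon^2=o(1/p)$. For a bounded Borel function $\Delta$ on $[0,\tau]^2$, define
$$d_1(t)=\int_t^\tau\Delta(t,c)\,dc,\qquad d_0(t)=\int_t^\tau\Delta(y,t)\,dy .$$
Let $\mathcal D_p(\Psi)$ be the convex set of those $\Delta$ that satisfy, for all $y,c,t\in[0,\tau]$:

- (D1) $\Delta(y,c)\ge-\rho f_0(y)g_0(c)$;
- (D2) $\int\psi(y)\Delta(y,c)\,dy=0$ for all $\psi\in\Psi$;
- (D3) $|d_0(t)|\le\varepsilon$, $|d_1(t)|\le\varepsilon$, $|\int\Delta(t,c)\,dc|\le\varepsilon^2$ and $|\iint_{(t,\tau]^2}\Delta|\le\varepsilon^2$.

Put $J_\chi=R_\chi/\bar H$ and $L_\chi(\Delta)=\int J_\chi d_1$. The function $J_\chi$ is continuously differentiable, and $|J_\chi|f_0g_0=w_\chi$.

**Lemma A.3.** *For all large $p$, every $\Psi\in\mathfrak S_p$ and every $\Delta\in\mathcal D_p(\Psi)$, there is a law $P_\Delta\in\mathcal P(\Psi)$ with*
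$$B_{P_\Delta}(\chi)=L_\chi(\Delta)+O(\varepsilon^2),\qquad\chi\in\mathcal X.$$
*The remainder is uniform in $\Psi$ and $\Delta$. The left side is continuous along line segments in $\mathcal D_p(\Psi)$.*

*Proof.* Set $h_j^\Delta=h_j-d_j$, which is positive for large $p$, and
$$\bar H^\Delta(t)=\bar H(\tau)+\int_t^\tau(h_0^\Delta+h_1^\Delta)=\bar H(t)-\iint_{(t,\tau]^2}\Delta .$$
By (D2) with $\psi=1$, we have $\bar H^\Delta(0)=1$. Let $F^\Delta$ and $G^\Delta$ be the laws on $\mathbb T$ with hazards $\lambda_1^\Delta=h_1^\Delta/\bar H^\Delta$ and $\lambda_0^\Delta=h_0^\Delta/\bar H^\Delta$. Their densities relative to $F_0$ and $G_0$ are $1+O(\varepsilon)$. By (D1) and (D2),
$$P_\Delta=F^\Delta\otimes G^\Delta+\Delta(y,c)\,dy\,dc$$
is a probability measure for large $p$. Its observed sub-densities are $h_j^\Delta+d_j=h_j$, so it generates $H$ exactly.

By (D2), $E\{\psi(Y)1(C\in A)\}=G^\Delta(A)\int_{\mathbb T}\psi\,dF^\Delta$ for all $\psi\in\Psi$ and all Borel sets $A$. By (D3), the law of $Y$ differs from $F^\Delta$ by a density of size $O(\varepsilon^2)$. Hence $P_\Delta(C=\infty\mid Y)=\bar G_0(\tau)+O(\varepsilon)\ge\alpha$, and (2.1) holds.

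Let $rS_0$ be the survival function of $F^\Delta$. By (D3),
$$r'=-r(\lambda_1^\Delta-\lambda_1)=d_1/\bar H+O(\varepsilon^2).$$
The expansion follows from (A.1) and (A.2). Continuity is clear from the construction. □

**Lemma A.4.** *Let $\mathcal U$ be a compact subset of a finite-dimensional subspace of $\mathcal X$. Uniformly over $\chi\in\mathcal U$,*
$$\inf_{\Psi\in\mathfrak S_p}\ \sup_{\mathcal D_p(\Psi)}pL_\chi\ge\rho\Gamma_*(\chi)-o(1),\qquad \sup_{\mathcal D_p(\Psi_p^{\rm pol})}pL_\chi\ge\rho\Gamma_{\rm pol}(\chi)-o(1).$$

*Proof. Arbitrary $\Psi$.* Now let $N=\lceil p^{2/3}\rceil$. Divide $[0,\tau]$ into $N$ equal blocks $I_i$, and each block into $N$ equal cells. Let $\underline f$ and $\underline g$ be constant on each $I_i$, equal there to $\underline f_i=\inf_{I_i}f_0$ and $\underline g_i=\inf_{I_i}g_0$.

Consider the nonnegative functions $u$ that are constant on cells and satisfy
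$$\int_{I_i}u=\frac\tau N\quad(1\le i\le N),\qquad \int\psi\underline f\,u=\int\psi\underline f\quad(\psi\in\Psi).\tag{A.8}$$
They form a compact polytope that contains $u\equiv1$. There are at most $q=p+1+N$ independent equations, so each vertex is nonzero on at most $q$ cells. Writing $1$ as a convex combination of vertices gives a random vertex $u$ with $\mathbb Eu\equiv1$.

Let $a_i$ be the left endpoint of $I_i$. Obtain $\tilde u$ by shifting $u$ cyclically by one cell within each block, to the right if $J_\chi(a_i)\ge0$ and to the left otherwise. Then $\mathbb E\tilde u\equiv1$ and $\int_{I_i}\tilde u=\tau/N$. Define
$$\Delta(y,c)=\rho\,\underline f(y)\,\underline g(c)\,\big[\mathbb E\{u(y)\tilde u(c)\}-1\big].$$

Condition (D1) is clear, and (D2) follows from (A.8) and $\mathbb E\tilde u\equiv1$. Over a whole block, in either variable, $\Delta$ integrates to zero and $|\Delta|$ integrates to $O(1/N)$. Hence $\int\Delta(t,c)\,dc=0$, and only the block containing $t$ contributes to the other quantities in (D3). This gives $d_j=O(1/N)$ and $\iint_{(t,\tau]^2}\Delta=O(N^{-2})$, with constants that do not depend on $\Psi$. Thus $\Delta\in\mathcal D_p(\Psi)$ for large $p$.

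Since $J_\chi$ is Lipschitz and $d_1=O(1/N)$,
$$L_\chi(\Delta)=\frac\rho2\sum_iJ_\chi(a_i)\underline f_i\,\underline g_i\ \mathbb E\iint_{I_i^2}\mathrm{sgn}(c-y)\,u(y)\tilde u(c)\,dy\,dc+O(N^{-2}).$$
Let $x_{il}$ be the integral of $u$ over the $l$th cell of $I_i$. For a right shift, the double integral equals $\sum_{j,l}x_{ij}x_{il}\,\mathrm{sgn}(l^+-j)$, where $l^+=l+1$ for $l<N$ and $N^+=1$. Subtract $\sum_{j,l}x_{ij}x_{il}\,\mathrm{sgn}(l-j)=0$. The difference of the two signs is at least $1(j=l)$ when $l<N$, and at least $-2$ when $l=N$. The double integral is therefore at least
$$\sum_lx_{il}^2-3x_{iN}\,\tau/N,\qquad\text{where }\ \mathbb Ex_{iN}=\tau/N^2 .$$
A left shift gives the mirror image of this bound. With $w_i=|J_\chi(a_i)|\underline f_i\,\underline g_i$, we obtain
$$L_\chi(\Delta)\ge\frac\rho2\,\mathbb E\sum_{i,l}w_ix_{il}^2-O(N^{-2})\ge\frac\rho{2q}\Big(\frac\tau N\sum_i\sqrt{w_i}\Big)^2-O(N^{-2}).$$
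The last step is the Cauchy–Schwarz inequality over the at most $q$ nonzero $x_{il}$. The Riemann sum tends to $\int\sqrt{w_\chi}$ uniformly on $\mathcal U$. As $q/p\to1$ and $N^{-2}=o(1/p)$, the first claim follows.

*Polynomials.* Fix $\gamma\in(0,1)$ and a smooth function $a$ with $|a|\le1$. Fix also $\tilde f,\tilde g\in C_c^\infty(0,\tau)$ with $0\le\tilde f\le f_0$ and $0\le\tilde g\le g_0$. A Fejér mean of $2\pi\sigma(\cdot+\gamma/2)$ of sufficiently high order is a trigonometric polynomial $Z$ with mean zero, $Z'\ge-1$ and $Z(0)\ge\pi-\gamma$. Put
$$Z_c(x)=\tfrac12\{1+a(c)\}Z(x)-\tfrac12\{1-a(c)\}Z(-x).$$
Then $Z_c'\ge-1$ and $Z_c(0)=a(c)Z(0)$. Let $\vartheta_y$ be the angle of $y$ from Lemma A.2, let $M=(1+\gamma)p$, and define
$$\Delta^0(y,c)=\rho(1-\gamma)\tilde f(y)\tilde g(c)\,Z_c'\big(M(\vartheta_y-\vartheta_c)\big).$$

This is a fixed finite sum of products $A_l(y)e^{ilM\vartheta_y}\cdot B_l(c)e^{-ilM\vartheta_c}$, with $l\ne0$ and amplitudes in $C_c^\infty(0,\tau)$ that do not depend on $p$. By integration by parts, each factor integrates to $O(1/p)$ over any interval, and to $O(p^{-6})$ over $[0,\tau]$. Since $|lM\pm j|\ge\gamma p$ for $0\le j<p$, we likewise have
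$$\int\cos(j\vartheta_y)\Delta^0(y,c)\,dy=O(p^{-6}),$$
uniformly in these $j$ and in $c$.

The orthonormal Legendre polynomials of degree less than $p$ on $[0,\tau]$ are uniformly $O(\sqrt p)$, and hence so are their coefficients in the basis $\cos j\vartheta_y$. The $L^2[0,\tau]$ projection of $\Delta^0(\cdot,c)$ on polynomials of degree less than $p$ is therefore uniformly $O(p^{-3})$. Subtract this projection to obtain $\Delta$. Then (D2) holds exactly, and (D1) and (D3) hold for large $p$.

We have $L_\chi(\Delta^0)=\int dc\int_0^cJ_\chi(y)\Delta^0(y,c)\,dy$. Integrate the inner integral by parts in $\vartheta$, and apply the Riemann–Lebesgue lemma to the remaining integral. The boundary term at $y=c$ gives
$$pL_\chi(\Delta)\to\rho\,\frac{1-\gamma}{1+\gamma}\,Z(0)\int a(c)J_\chi(c)\tilde f(c)\tilde g(c)\sqrt{c(\tau-c)}\,dc .$$
Take $\gamma$ small and $(a,\tilde f,\tilde g)$ close to $(\mathrm{sgn}\,J_\chi,f_0,g_0)$ in $L^1$. The limit is then arbitrarily close to $\rho\Gamma_{\rm pol}(\chi)$.

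For each fixed choice, the convergence is uniform on $\mathcal U$ by linearity. The limit and $\Gamma_{\rm pol}$ are continuous in $\chi$. For any given accuracy, finitely many choices therefore serve all of $\mathcal U$. □

*Proof of Theorems 3.1 and 3.2.* For the lower bounds, apply Lemmas A.3 and A.4 with $\mathcal U=\{\phi,-\phi\}$ and let $\rho\uparrow1$. The upper bound in Theorem 3.2 is part of Lemma A.2. For Theorem 3.1, take $\omega\propto(w_\phi+s)^{1/2}$ in that lemma. Then
$$\frac12\int\frac{w_\phi}\omega\le\frac12\Big(\int\sqrt{w_\phi+s}\Big)^2\to\Gamma_*(\phi)\qquad(s\downarrow0).$$
A diagonal argument provides the sequence $s_p$. □

*Proof of Theorem 3.3.* Let $\Gamma$ denote either functional. Because $\phi$ is continuous and not constant on $[0,\tau]$, the functions $\phi$ and $\xi$ are linearly independent. Hence $\Gamma(u):=\Gamma(u_1\phi+u_2\xi)$ is continuous and absolutely homogeneous on $\mathbb R^2$, and $\Gamma(u)\ge\gamma_0|u|$ for some $\gamma_0>0$. The minimum $\Gamma_V=\min_\beta\Gamma(\phi-\beta\xi)$ is thus attained and positive, and $\Gamma(u)\ge|u_1|\Gamma_V$.

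Whenever $B_P(\phi)=O(1/p)$, Assumption 3.2 and a Taylor expansion give
$$\mathrm{Var}_P\,\phi(Y)-V(E_P\phi(Y))=B_P(\xi)+o(1/p).\tag{A.9}$$

*Upper bounds.* For the spaces in Lemma A.2 we have $B_P(\phi)=O(1/p)$. Under (2.2), equation (A.9) then gives $B_P(\phi)=B_P(\phi-\beta\xi)+o(1/p)$. Apply Lemma A.2 to a minimizing $\phi-\beta\xi$ and conclude as in the previous proof.

*Lower bounds.* Let $\Psi$ be any member of $\mathfrak S_p$ if $\Gamma=\Gamma_*$, and let $\Psi=\Psi_p^{\rm pol}$ otherwise. The set
$$\mathcal K=\{(pL_\phi(\Delta),\,pL_\xi(\Delta)):\Delta\in\mathcal D_p(\Psi)\}$$
is convex. By Lemma A.4, its support function is at least $\rho^2\Gamma(u)$ on the unit circle for all large $p$, uniformly in $\Psi$. Put $\gamma_1=(\rho^2-\rho^3)\gamma_0/2$. Each of the four points $z=(\pm\rho^3\Gamma_V,\pm\gamma_1)$ satisfies $u\cdot z<\rho^2\Gamma(u)$ for all unit vectors $u$. By the separation theorem, all four belong to $\mathcal K$.

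Take the segment in $\mathcal D_p(\Psi)$ that joins preimages of $(\rho^3\Gamma_V,\gamma_1)$ and $(\rho^3\Gamma_V,-\gamma_1)$. By Lemma A.3, $B_{P_\Delta}(\phi)=\rho^3\Gamma_V/p+o(1/p)$ uniformly along it. For large $p$, the left side of (A.9) is continuous along the segment and has opposite signs at its ends. Some $P_\Delta$ on the segment therefore satisfies (2.2) exactly, and $p\,b_V^+(\Psi)\ge\rho^3\Gamma_V-o(1)$. The other two points give the same bound for $b_V^-$. Finally let $\rho\uparrow1$. □

*Proof of Proposition 3.1.* Under any law in $\mathcal Q(\Psi)$, conditioning on $X$ shows that the law of $(Y,C)$ belongs to $\mathcal P(\Psi)$. The midpoint of the identified set, used as an estimator, gives the upper bound.

Conversely, let $P\in\mathcal P(\Psi)$. Write $F_c$ for the law of $Y$ given $C=c$, and $\iota_c$ for the point mass at $c$. By (2.1), the measure
$$\nu(dy)=P(Y\in dy,\,C=\infty)-\frac\alpha{1-\alpha}P(Y\in dy,\,C\le\tau)$$
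is nonnegative, and $\int_{\mathbb T}\psi\,d\nu=\nu(\mathbb T)E_P\psi(Y)$ for $\psi\in\Psi$. Moreover,
$$P=\int F_c\otimes\{(1-\alpha)\iota_c+\alpha\iota_\infty\}\,\frac{G(dc)}{1-\alpha}+\nu\otimes\iota_\infty .$$
After a quantile transformation this reads $P=\int_0^1F^z\otimes G^z\,dz$, where each $F^z$ has the $\Psi$-moments of $P$ and $G^z\{\infty\}\ge\alpha$.

Cut $[0,1]$ into $k$ equal intervals and draw independent uniform variables $U_1,\dots,U_k$. For $x$ in the $j$th interval, give $(Y,C)$ the conditional law $F^z\otimes G^z$ with $z=kx+U_j$ modulo 1. Every realization of the $U_j$ defines a member of $\mathcal Q(\Psi)$ with $m=E_P\phi(Y)$.

Now average over the $U_j$. Given design points that lie in distinct intervals, the pairs $(T_i,\delta_i)$ are independent with law $H$, whichever $P$ was used. The mixtures built from any $P_1,P_2\in\mathcal P(\Psi)$ are thus within $n^2/k$ in total variation. Every estimator consequently has maximal risk at least
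$$\tfrac12\,|E_{P_1}\phi(Y)-E_{P_2}\phi(Y)|\,(1-n^2/k).$$
Let $k\to\infty$ and optimize over $P_1$ and $P_2$. If $\phi^2\in\Psi$, both directions of the argument preserve (2.2). □

*Proof of Proposition 4.1.* Since $\bar H(\tau)>0$, every admissible $m$ is less than one. Put $r=m/(1-m)$. Condition (2.1) says that the odds of $Y\le\tau$ given $C$ equal $r$. Hence
$$r\bar H(\tau)=P(Y\le\tau,\,C=\infty)\le H_1[0,\tau],$$
and, for all $t\le\tau$,
$$H_1(t,\tau]\le P(Y\le\tau,\,C>t)=rP(Y=\infty,\,C>t)\le r\{\bar H(\tau)+H_0(t,\tau]\}.$$
The inequalities between the outer terms are equivalent to the stated bounds.

Conversely, suppose that these inequalities hold. By the first, and by the second at $t=0$, there is a $t_0\in[0,\tau]$ with
$$rH_0(t_0,\tau]=H_1[0,\tau]-r\bar H(\tau).$$
Let $\mu$ be the restriction of $rH_0$ to $(t_0,\tau]$. The second inequality gives $\mu[0,t]\le H_1[0,t]$ for all $t$. Complete the data as follows:

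- A subject censored at $c\le t_0$ receives $Y=\tau$ with probability $m$, and $Y=\infty$ otherwise.
- A subject censored in $(t_0,\tau]$ receives $Y=\infty$.
- The earliest observed failures, of total mass $\mu[0,\tau]$, receive censoring times with law $\mu$ by the monotone coupling. This respects $Y\le C$ because $\mu[0,t]\le H_1[0,t]$.
- The remaining observed failures, of mass $r\bar H(\tau)$, receive $C=\infty$.

The resulting law generates $H$, and the odds of $Y\le\tau$ given $C$ equal $r$ almost surely. □

## References

[1] Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, Univ. California, Berkeley.

[2] Fan, J., Heckman, N. E. and Wand, M. P. (1995). Local polynomial kernel regression for generalized linear models and quasi-likelihood functions. *J. Amer. Statist. Assoc.* **90**, 141–150.

[3] Fan, J., Wu, Y. and Feng, Y. (2009). Local quasi-likelihood with a parametric guide. *Ann. Statist.* **37**, 4153–4183.

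[4] Hörmander, L. (1954). A new proof and a generalization of an inequality of Bohr. *Math. Scand.* **2**, 33–45.

[5] Kaplan, E. L. and Meier, P. (1958). Nonparametric estimation from incomplete observations. *J. Amer. Statist. Assoc.* **53**, 457–481.

[6] Karlin, S. and Studden, W. J. (1966). *Tchebycheff Systems: With Applications in Analysis and Statistics*. Interscience, New York.

[7] Khan, S. and Tamer, E. (2009). Inference on endogenously censored regression models using conditional moment inequalities. *J. Econometrics* **152**, 104–119.

[8] Koul, H., Susarla, V. and Van Ryzin, J. (1981). Regression analysis with randomly right censored data. *Ann. Statist.* **9**, 1276–1288.

[9] Masten, M. A. and Poirier, A. (2022). Choosing exogeneity assumptions in potential outcome models. arXiv:2205.02288.

[10] Peterson, A. V. (1976). Bounds for a joint distribution function with fixed sub-distribution functions: application to competing risks. *Proc. Natl. Acad. Sci. USA* **73**, 11–13.

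[11] Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* **16**, 285–319.

[12] Slud, E. V. and Rubinstein, L. V. (1983). Dependent competing risks and summary survival curves. *Biometrika* **70**, 643–649.

[13] Talamakrouni, M., El Ghouch, A. and Van Keilegom, I. (2017). Parametrically guided local quasi-likelihood with censored data. *Electron. J. Stat.* **11**, 2773–2799.

[14] Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* **72**, 20–22.

[15] Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* **12**, 183–216.

[16] Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika* **61**, 439–447.

[17] Willems, I., Beyhum, J. and Van Keilegom, I. (2025). Bounds for the regression parameters in dependently censored survival models. arXiv:2503.11210.

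[18] Williams, J. S. and Lagakos, S. W. (1977). Models for censored survival analysis: constant-sum and variable-sum models. *Biometrika* **64**, 215–224.

[19] Winkler, G. (1988). Extreme points of moment sets. *Math. Oper. Res.* **13**, 581–587.

[20] Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* **82**, 127–138.
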